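\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title[Bistability of an offloading scheme]{Bistability of an offloading scheme for data centers with request-dependent holding times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fricker, Guillemin, Robert and Thompson analyzed large data centers which forward blocked requests to a neighbor, the service rate being attached to the data center. We ask what happens when it is attached to the request, which then holds one server for the same time wherever it is served. For two data centers whose loads satisfy the congestion condition of these authors, and which are not fully pooled, we prove that there is a single, globally attracting equilibrium. With three data centers, uniqueness can fail. We consider two overloaded data centers with a common service rate, and a third one which forwards to only one of them. Under a simple condition on the routing, we find an explicit interval of capacities of the third data center such that, if its requests are short enough, the system has two regimes, each lasting an exponentially long time. The third data center is never full in one of them and is congested in the other. The lower end of the interval comes from the exact formula for two data centers, and the upper end from the Erlang fixed point.
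\end{abstract}

\maketitle

\section{Introduction}

In fog computing, small data centers at the edge of a network protect one another against congestion by exchanging the requests that they cannot serve. Fricker, Guillemin, Robert and Thompson~\cite{FGRT} studied a simple rule of this kind: a request which finds its data center full is sent, with some probability, to a neighbor, and it is lost if this neighbor is also full. In Kelly's scaling~\cite{Kelly}, where arrival rates and capacities are proportional to a large parameter $N$, they computed the loss probabilities of two congested data centers. For a ring, they gave a condition under which the congestion of two adjacent nodes does not reach the next ones, see~\cite[Proposition~4]{FGRT}.

\subsection*{Holding Times That Follow the Request}
In~\cite{FGRT}, a forwarded request takes the service rate of the data center which accepts it. When a server is reserved for a session, however, the duration is set by the user. It is therefore natural to ask whether the offloading scheme still has a single operating regime when each request keeps its own holding time.

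There is good reason to expect so. In the classical bistable loss networks, a rerouted call wastes resources: it takes two links instead of one, or it is served more slowly. See~\cite{GHK,Tibi,MR} and~\cite{OT}. Other examples rely on unequal capacity requirements~\cite{AFRT2,Puh} or on admission controls~\cite{BGZ}. With equal requirements, the networks with class-dependent service rates of~\cite{AFRT1,AFRT2} have a unique equilibrium. Here every request takes one server, forwarding costs nothing, and an idle server is never withheld from a request which reaches it.

For two congested data centers this expectation is correct. Under the congestion condition of~\cite{FGRT}, written in terms of loads, and apart from the fully pooled case, which is an Erlang system, there is one globally attracting equilibrium for any service rates. The loss probabilities are given by the formula of~\cite{FGRT} at self-consistent departure rates. See Theorem~\ref{ThTwo}.

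For three data centers it is wrong, and this is our main result, Theorem~\ref{ThThree}. Data centers \#1 and \#2 are overloaded and their requests have the same service rate. Data center \#3 forwards to \#2 but not to \#1, and one member of the pair both receives requests from the other and forwards requests to \#3. We give two explicit thresholds $c^-<c^+$. If the capacity of \#3 lies between them and its requests are short enough, its load being fixed, then two regimes persist for a time exponential in $N$. The first is the one described in~\cite{FGRT}, where \#3 is never full. In the second, all three data centers are congested. The same holds on two-way rings with suitable parameters, where a data center can be almost empty in one regime and almost always full in the other (Corollary~\ref{CorRing}). We do not know of an earlier example of bistability caused by plain overflow of unit-size requests whose holding times are unchanged.

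The mechanism is as follows. Overflow comes in bursts, and a burst tends to fill the neighbor and then be lost. A stream of very short requests makes \#2 switch rapidly between full and not full, which removes its correlation with \#1. More forwarded requests are then accepted within the pair. They displace local requests, which are sent to \#3. This saturates \#3, whose overflow is the stream of short requests that we started with.

The proofs use the separation of time scales of Hunt and Kurtz~\cite{HK}, in a form with exponential error bounds, and the correlation inequality of Harris~\cite{Harris}. For two data centers, the main step is a pair of bounds on the derivatives of the emptiness probability of the coupled processors of~\cite{FI}. Three congested data centers lead to a random walk in $\N^3$, a case left aside in~\cite{FGRT}. Its invariant distribution factorizes in the limit of short requests.

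Section~\ref{SecModel} presents the model and the averaging estimate. Sections~\ref{SecTwo} and~\ref{SecThree} deal with two and three data centers respectively. Section~\ref{SecNum} works out an example, and Section~\ref{SecConc} lists what remains open.

\section{Model description}\label{SecModel}

\subsection{Model}
There are $J$ data centers, and \#$i$ has $C_i=\lfloor c_iN\rfloor$ servers. Class $k$ requests arrive at \#$k$ according to a Poisson process with rate $\lambda_kN$. If \#$k$ is full, the request is forwarded to \#$i$, $i\neq k$, with probability $p_{ki}$, where $\sum_{i\ne k}p_{ki}\leq1$. It is lost if it is not forwarded or if \#$i$ is full. An accepted class $k$ request holds one server for an exponential time with rate $\mu_k$, \emph{wherever it is served}. The constants $c_i$, $\lambda_k$, $\mu_k$ are positive and $\rho_k=\lambda_k/\mu_k$ is the load of class $k$.

Let $NX_{ki}(t)$ be the number of class $k$ requests at \#$i$, and $m_i(t)$ the number of idle servers there. With
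\[
a_{kk}(m)=\ind{m_k>0},\qquad a_{ki}(m)=p_{ki}\ind{m_k=0,\,m_i>0}\quad(i\neq k),
\]
the coordinate $X_{ki}$ of the Markov process $(X(t))$ increases by $1/N$ at rate $N\lambda_ka_{ki}(m)$ and decreases by $1/N$ at rate $N\mu_kX_{ki}$.

For comparison, a standard coupling excludes metastability in the original model.

\begin{proposition}\label{PropFast}
If service rates are attached to the data centers, as in~\cite{FGRT}, the vector of the numbers of busy servers has mixing time $O(\log N)$.
\end{proposition}
\begin{proof}
Give all copies of the system the same arrivals and forwarding choices, and couple departures monotonically. The coordinatewise order is preserved. A request accepted by a fuller copy is also accepted by an emptier one. Hence the difference between the total occupancies of the copies started full and empty never increases at an arrival, and its mean at time $t$ is at most $e^{-t\min_i\mu_i}\sum_iC_i$.
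\end{proof}

\subsection{A random walk in the positive orthant}
\begin{definition}
For $d\in\R_+^J$, let $\Omega_d$ be the generator of the random walk on $\N^J$ in which $m_i$ increases by $1$ at rate $d_i$ and decreases by $1$ at rate $\sum_k\lambda_ka_{ki}(m)$. Its invariant probability, when it exists, is denoted by $\pi_d$, and
\[
b_i=\pi_d(m_i=0),\qquad b_{ij}=\pi_d(m_i=m_j=0).
\]
For $x=(x_{ki})\geq 0$, we set $d_i(x)=\sum_k\mu_kx_{ki}$.
\end{definition}
The origin can be reached from every state, so $\pi_d$ is unique. It satisfies the flow relations
\begin{equation}\label{flow}
d_i=\sum_k\lambda_k\pi_d(a_{ki}),
\end{equation}
and the associated loss probability of class $k$ is
\begin{equation}\label{beta}
\beta_k=1-\sum_i\pi_d(a_{ki})=\Bigl(1-\sum_{i\ne k}p_{ki}\Bigr)b_k+\sum_{i\ne k}p_{ki}b_{ki}.
\end{equation}

A compact set $K$ of vectors $x$ is called \emph{saturating} if there are a norm $W$ on $\R^J$ deriving from an inner product, and $C,\delta>0$, such that
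\begin{equation}\tag{S}
\Omega_{d(x)}(W^2)\leq C-\delta W\quad\text{on }\N^J,\text{ for all }x\in K.
\end{equation}
A small neighborhood of a saturating set is saturating. By Foster's criterion, $\pi_{d(x)}$ exists for $x\in K$. Distances between probabilities are in total variation.

\begin{lemma}\label{LemApprox}
If $K$ is saturating, $x\mapsto\pi_{d(x)}$ is continuous on $K$. For $\eta>0$, there are $\eta'>0$ and a finite set $\mathcal F$ of Lipschitz functions with the following property. If $x\in K$ and a probability $\nu$ satisfies $|\nu(\Omega_{d(x)}f)|\leq\eta'$ for all $f\in\mathcal F$, then $\nu$ is within $\eta$ of $\pi_{d(x)}$.
\end{lemma}
\begin{proof}
Let $x_n\to x$ in $K$. Assume that $\nu_n(\Omega_{d(x_n)}f)\to0$ whenever $f$ is the indicator of a point or one of the functions $f_r=(r^2+W^2)^{1/2}$, $r=1,2,\ldots$ By concavity of the square root,
\[
\Omega_{d(x_n)}f_r\leq\frac{C-\delta W}{2f_r}\leq\frac{C}{2r}-\frac\delta3\ind{W\geq r}.
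\]
Hence $(\nu_n)$ is tight. Its limit points solve the balance equations of $\Omega_{d(x)}$, so $\nu_n\to\pi_{d(x)}$. This applies in particular to $\nu_n=\pi_{d(x_n)}$, since $\pi_d(\Omega_df)=0$ for Lipschitz $f$, by truncation. Continuity follows, and then the second assertion by contradiction.
\end{proof}

\begin{lemma}\label{LemHarris}
On the set of $d\in(0,\infty)^J$ for which $\pi_d$ exists, $b_i$ is non-increasing in $d$, and $b_{ij}\geq b_ib_j$. The inequality is strict if $p_{ij}>0$.
\end{lemma}
\begin{proof}
With common arrivals and forwarding choices, the walk is monotone in its initial state and in $d$. This gives the first assertion. The second is Harris' inequality~\cite{Harris}. If $(P_t)$ is the semigroup, $f=\ind{m_i=0}$ and $g=\ind{m_j=0}$, differentiation of $\pi_d(P_tf\,P_tg)$ yields
\[
b_{ij}-b_ib_j=\int_0^\infty\!\sum_{m\neq m'}\pi_d(m)\Omega_d(m,m')\bigl(P_tf(m)-P_tf(m')\bigr)\bigl(P_tg(m)-P_tg(m')\bigr)\diff t.
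\]
All terms are non-negative, as $P_tf$ and $P_tg$ are non-increasing and jumps occur between comparable states. If $p_{ij}>0$, the term where $m=0$ and $m'$ is the $i$th unit vector is positive. Indeed, $f$ distinguishes the two coupled copies if nothing happens before $t$. The function $g$ distinguishes them if the only events are an increase of $m_j$ followed by a class $i$ arrival with forwarding choice $j$.
\end{proof}

\subsection{Large Capacity Regime}
An event has \emph{overwhelming probability} if its probability is at least $1-e^{-\gamma N}$ for some $\gamma>0$ and all large $N$, uniformly over the initial states considered. For a Lipschitz function $f$,
\begin{equation}\label{mart}
f(m(t))-f(m(0))-N\int_0^t\Omega_{d(X(s))}f(m(s))\diff s
\end{equation}
is a martingale. Its jumps are bounded and occur at rate $O(N)$. By the exponential martingale inequality, for fixed $T$ and $\varepsilon>0$, it is bounded by $\varepsilon N/4$ on $[0,T]$ with overwhelming probability. The same is true of the martingales associated with the $NX_{ki}$.

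Under~(S), $\Omega_{d(x)}W\leq-\delta/4$ when $W\geq2C/\delta$. Consider the last time at which $W(m)$ is below this level. We get, with overwhelming probability and for $t\leq T$, as long as $X$ stays in a saturating set,
\begin{equation}\label{drain}
W(m(t))\leq\max\bigl(W(m(0))-\delta Nt/4,\;C'\bigr)+\varepsilon N/2,
\end{equation}
where $C'$ is a constant.

\begin{proposition}\label{PropAv}
Let $K$ be saturating and $\eta>0$. Let $h>0$ be small enough and $0<\varepsilon\leq h^2$. If $X(0)=x\in K$ and $W(m(0))\leq\varepsilon N$, then with overwhelming probability:
\begin{enumerate}[(i)]
\item $W(m(h))\leq\varepsilon N$, and $|X(t)-x|\leq C_0h$ for $t\leq h$, where $C_0$ depends only on the parameters of the model;
\item the occupation measure $\nu=h^{-1}\int_0^h\delta_{m(t)}\diff t$ is within $\eta$ of $\pi_{d(x)}$;
\item for all $k$ and $i$,
$\bigl|X_{ki}(h)-x_{ki}-h\bigl(\lambda_k\pi_{d(x)}(a_{ki})-\mu_kx_{ki}\bigr)\bigr|\leq\eta h$.
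\end{enumerate}
\end{proposition}
\begin{proof}
The total jump rate is $O(N)$, which gives the second part of~(i). For small $h$, the process therefore stays in a saturating neighborhood of $K$, and~\eqref{drain} gives the first part, since $\varepsilon\leq\delta h/4$. For Lipschitz $f$, the increment $f(m(h))-f(m(0))$ is then $O(\varepsilon N)$. Dividing~\eqref{mart} by $Nh$, we obtain $|\nu(\Omega_{d(x)}f)|\leq C_f(h+\varepsilon/h)\leq2C_fh$. Lemma~\ref{LemApprox} gives~(ii). Finally, up to a negligible martingale, $X_{ki}(h)-x_{ki}$ equals $h\lambda_k\nu(a_{ki})-\mu_k\int_0^hX_{ki}(t)\diff t$. Hence~(iii) follows from~(i) and from~(ii) with a smaller $\eta$.
\end{proof}

The next remark will allow us to repeat this step exponentially many times.

\begin{lemma}\label{LemBall}
Let $B$ be a closed ball with center $y^*$ for some inner product, and $H$ a continuous vector field on $B$ with $\langle y-y^*,H(y)\rangle<0$ on $\partial B$. If $h$ and $\eta$ are small enough, then $y+h(H(y)+\xi)\in B$ whenever $y\in B$ and $|\xi|\leq\eta$.
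\end{lemma}
\begin{proof}
On a shell along $\partial B$ the scalar product is at most $-\delta<0$, so the squared distance to $y^*$ changes by at most $-2\delta h+O(h\eta+h^2)<0$. From the rest of $B$, a step of size $O(h)$ cannot cross the shell.
\end{proof}

\section{Two data centers}\label{SecTwo}

\subsection{Fundamental equations}
In this section $J=2$, $\{i,j\}=\{1,2\}$, $p_i=p_{ij}$, and we assume that $\kappa=1-p_1p_2>0$. When $\kappa=0$, the total numbers of requests of each class form an Erlang system with $C_1+C_2$ servers. Set
\[
g_i=\lambda_i-d_i,\qquad u_i=g_i+p_jg_j,\qquad\Lambda_i=\lambda_i+p_j\lambda_j.
\]
Whenever $m_i>0$, the drift of $m_i+p_jm_j$ equals $-u_i$. Let $p_i'$ be slightly larger than $p_i$ and $W^2=m_1^2/p_2'+2m_1m_2+m_2^2/p_1'$. Up to a bounded term, $\Omega_d(W^2)$ is the sum over $i$ of $2m_i/p_j'$ times the drift of $m_i+p_j'm_j$. Consequently, \emph{any compact set on which $u_1,u_2>0$ is saturating}.

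For fixed $\lambda_i$ and $p_i$, we regard $\varphi=\pi_d(0,0)$ as a function of $(u_1,u_2)$, on the domain where $u_1,u_2,d_1,d_2$ are positive. At least one $g_i$ is positive there. Relations~\eqref{flow} read $\lambda_ib_i=g_i+p_j\lambda_j(b_j-\varphi)$, so that
\begin{equation}\label{bi}
\kappa\lambda_i(b_i-\varphi)=u_i-\Lambda_i\varphi.
\end{equation}
The rate at which class $i$ is accepted at \#$j$ is therefore
\begin{equation}\label{alpha}
\alpha_i=\lambda_i\pi_d(a_{ij})=p_i(u_i-\Lambda_i\varphi)/\kappa.
\end{equation}

Let $P(z_1,z_2)$ be the generating function of $\pi_d$ and $U_i=1-1/z_i$. The balance equations give, for $0<|z_i|\leq1$,
\begin{equation}\label{fund}
P(z_1,z_2)\sum_iU_i(\lambda_i-d_iz_i)=(U_1-p_1U_2)F_1(z_2)+(U_2-p_2U_1)F_2(z_1),
\end{equation}
where $F_1(z)=\lambda_1(P(0,z)-\varphi)+\Lambda_1\varphi/\kappa$ and $F_2(z)=\lambda_2(P(z,0)-\varphi)+\Lambda_2\varphi/\kappa$. By~\eqref{bi}, $F_i(0)=\Lambda_i\varphi/\kappa$ and $F_i(1)=u_i/\kappa$.

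\subsection{The probability that both data centers are full}
The following formula is a variant of those of~\cite{FI} and~\cite[Theorem~3]{FGRT}. Since we need this particular form, we derive it, using the parametrization by busy periods of Cohen and Boxma~\cite{CB}.

\begin{lemma}\label{LemFormula}
Assume that $g_1>0$ and let $\tau_\pm=(\sqrt{\lambda_1}\pm\sqrt{d_1})^2$. Then
\begin{equation}\label{phi}
\varphi=\frac{u_2}{\Lambda_2}\exp\left(\frac1\pi\int_{\tau_-}^{\tau_+}\Theta(\tau)\frac{\diff\tau}{\tau}\right),\qquad\Theta=\arg\frac{\sigma+p_1s}{s+p_2\sigma},
\end{equation}
where $s$, with $\Im s>0$, and $\sigma>0$ are defined by
\begin{equation}\label{roots}
s^2-(g_1+\tau)s+\lambda_1\tau=0,\qquad\sigma^2-(g_2-\tau)\sigma-\lambda_2\tau=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $z_i(w)$ be the root of smaller modulus of $d_iz+\lambda_i/z=\lambda_i+d_i+w$, so that $|z_i|\leq\sqrt{\lambda_i/d_i}$. For $\Re w\geq0$ it is the Laplace transform of a possibly defective $M/M/1$ busy period, and $|z_i(w)|\leq z_i(0)=\min(1,\lambda_i/d_i)$. The function $s_i(w)=\lambda_i-d_iz_i(w)$ satisfies $(1-1/z_i)s_i=-w$. For imaginary $w$, the left side of~\eqref{fund} thus vanishes at $(z_1(w),z_2(-w))$, which gives
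\begin{equation}\label{WH}
F_2(z_1(w))=R(w)F_1(z_2(-w)),\qquad R(w)=\frac{s_2(-w)+p_1s_1(w)}{s_1(w)+p_2s_2(-w)}.
\end{equation}

For $\Re w\leq0$ we have $\Re s_1(w)\geq\lambda_1-\sqrt{\lambda_1d_1}>0$ and $\Re s_2(-w)\geq\max(g_2,0)$. Moreover $g_2>0$ if $p_1=0$. Hence $\log R$ is bounded, and analytic in the left half-plane cut along $I=[-\tau_+,-\tau_-]$. On the cut, $s_1(-\tau+\mathrm{i}0)=s$ and $s_2(\tau)=\sigma$, so $\log R$ has the jump $2\mathrm{i}\Theta(\tau)$. The function $\Theta$ is H\"older continuous and vanishes at $\tau_\pm$. The Cauchy integral
\[
G(w)=\frac1\pi\int_I\frac{\Theta(-t)}{t-w}\diff t
\]
is therefore bounded and has the same jump, and $\log R-G$ extends analytically across $I$. By~\eqref{WH}, the function $e^{-G(w)}F_2(z_1(w))$ extends from the right half-plane to a bounded entire function. Its values at $0$ and $+\infty$ are equal, which is~\eqref{phi}.
\end{proof}

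\begin{lemma}\label{LemDeriv}
The function $\varphi$ is smooth, and $A_i=p_i\lambda_i\,\partial\varphi/\partial u_j$ belongs to $[0,1]$ for $i=1,2$.
\end{lemma}
\begin{proof}
We first show that both partial derivatives of $\varphi$ are non-negative. By symmetry we may assume that $g_1>0$. Smoothness is seen by setting $\tau=\lambda_1+d_1-2\sqrt{\lambda_1d_1}\cos\omega$ in~\eqref{phi}, for which $s=\lambda_1-\sqrt{\lambda_1d_1}e^{-\mathrm{i}\omega}$. Put
\[
D=(1+p_1s/\sigma)(1+p_2\sigma/s),\qquad r=2\sigma-g_2+\tau=\sigma+\lambda_2\tau/\sigma.
\]
For fixed $\tau$, the variation of $\Theta$ is the imaginary part of $-\kappa D^{-1}\diff\log(s/\sigma)$. By~\eqref{roots}, $\partial_{g_1}\log s=1/(2\mathrm{i}\Im s)$ and $\partial_{g_2}\log\sigma=1/r$. Since $\kappa\partial_{u_i}=\partial_{g_i}-p_i\partial_{g_j}$,
\[
\frac{\partial\Theta}{\partial u_1}=\frac1{|D|^2}\left(\frac{\Re D}{2\Im s}+\frac{p_1\Im D}{r}\right),\qquad
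\frac{\partial\Theta}{\partial u_2}=-\frac1{|D|^2}\left(\frac{p_2\Re D}{2\Im s}+\frac{\Im D}{r}\right).
\]
These derivatives are $O(1/\Im s)$, where $2\Im s=\sqrt{(\tau-\tau_-)(\tau_+-\tau)}$, and $\Theta(\tau_\pm)=0$. We may thus differentiate under the integral sign. As $\Re s>0$,
\[
\Re D\geq1+p_1p_2,\qquad|D|\geq\frac{p_1|s|}{\sigma},\qquad\Im D=\Im s\left(\frac{p_1}\sigma-\frac{p_2\sigma}{|s|^2}\right).
\]

From $r\geq\sigma$ and $|s|\geq\Im s$ we get $p_1\Im D/r\geq-p_1p_2/\Im s$. Hence $\partial\Theta/\partial u_1\geq0$ and $\partial\varphi/\partial u_1\geq0$.

If $g_2>0$, the same argument with the indices exchanged gives $\partial\varphi/\partial u_2\geq0$. If $g_2\leq0$, then $p_1>0$, $u_2\leq p_1g_1$ and $r\geq2\sigma$. Using $p_2/(1+p_1p_2)\leq1/(2p_1)$, we find
\[
-\frac{\partial\Theta}{\partial u_2}\leq\frac1{2p_1}\left(\frac1{2\Im s}+\frac{\Im s}{|s|^2}\right).
\]
As $|s|^2=\lambda_1\tau$ and $\tau_-\tau_+=g_1^2$, the two integrals needed are elementary:
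\[
\frac1\pi\int_{\tau_-}^{\tau_+}\frac{\diff\tau}{2\tau\Im s}=\frac1{g_1},\qquad
\frac1\pi\int_{\tau_-}^{\tau_+}\frac{\Im s}{|s|^2}\frac{\diff\tau}\tau=\frac{d_1}{\lambda_1g_1}\leq\frac1{g_1}.
\]
It follows that $\partial\log\varphi/\partial u_2\geq1/u_2-1/(p_1g_1)\geq0$.

For the upper bound, assume that $p_i>0$. Relation~\eqref{bi} can be written as $\kappa\lambda_jb_j=u_j-p_i\Lambda_i\varphi$. By Lemma~\ref{LemHarris}, this quantity is non-decreasing in $g_i$. Applying $\partial_{g_i}=\partial_{u_i}+p_i\partial_{u_j}$ gives $\Lambda_i(\partial_{u_i}\varphi+p_i\partial_{u_j}\varphi)\leq1$, and so $A_i\leq1$.
\end{proof}

\subsection{Convergence to equilibrium}
The congestion condition is
\begin{equation}\tag{E}
E_i=\rho_i-c_i+p_j(\rho_j-c_j)>0,\qquad i=1,2.
\end{equation}
For $\mu_1=\mu_2$, this is Condition~(E) of~\cite{FGRT}, with the cases $\rho_i=c_i$ included. When both data centers are saturated, $x$ is determined by the offloaded amounts $y_i=x_{ij}$, since $x_{ii}=c_i-y_j$. In this case
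\begin{equation}\label{dy}
d_i=\mu_i(c_i-y_j)+\mu_jy_j.
\end{equation}

\begin{theorem}\label{ThTwo}
Assume that $J=2$, $p_1p_2<1$ and that~(E) holds, the rates $\mu_1,\mu_2$ being arbitrary. With $d$ given by~\eqref{dy}, the equations
\[
\mu_iy_i=p_i(u_i-\Lambda_i\varphi)/\kappa,\qquad i=1,2,
\]
have a unique solution $y^*\in[0,c_2]\times[0,c_1]$ with $u_1,u_2>0$. Let $x^*$ be the corresponding vector. For each $\eta>0$ there is a time $T$, independent of $N$, such that $|X(T)-x^*|\leq\eta$ with overwhelming probability, from any initial state. The stationary loss probability of class $i$ converges to $(1-p_i)b_i+p_i\varphi$, evaluated at $d(x^*)$.
\end{theorem}
\begin{proof}
\emph{Saturation.} Let $K$ be the set of $x\geq0$ such that, for $i=1,2$,
\[
x_{ii}+x_{ji}\leq c_i,\qquad x_{ii}\leq\rho_i,\qquad p_ix_{ii}+x_{ij}\leq p_i\rho_i.
\]
Let $K_0$ be its face on which the two capacity constraints are equalities. We have
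\[
u_i=\mu_i(\rho_i-x_{ii}-p_jx_{ij})+\mu_j(p_j\rho_j-p_jx_{jj}-x_{ji}).
\]
On $K$ both parentheses are non-negative and their sum is at least $E_i$. Hence $K$ is saturating.

Since $a_{ii}\leq1$ and $p_ia_{ii}+a_{ij}\leq p_i$, the drift of $X_{ii}$ is at most $\mu_i(\rho_i-X_{ii})$, and that of $V=p_iX_{ii}+X_{ij}$ is at most $\mu_i(p_i\rho_i-V)$. After a fixed time, $X$ is therefore in any prescribed neighborhood of $K$, and~\eqref{drain} applies from then on. We conclude that $K_0$ is non-empty and that each neighborhood of $K_0$ has a time $T_1$ with the following property. For all $T>T_1$ and $\varepsilon>0$, with overwhelming probability, $X(t)$ is in this neighborhood and $W(m(t))\leq\varepsilon N$ for $T_1\leq t\leq T$.

\emph{The averaged equation.} The equation $\dot x_{ki}=\lambda_k\pi_{d(x)}(a_{ki})-\mu_kx_{ki}$ leaves $K_0$ invariant, by~\eqref{flow} and the same inequalities. In the coordinates $y$, the set $K_0$ is a compact convex subset of the plane, and the equation reads $\dot y=H(y)$ with $H_i=\alpha_i-\mu_iy_i$.

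Let $\Delta=p_1p_2(1-\Lambda_1\partial_{u_1}\varphi-\Lambda_2\partial_{u_2}\varphi)/\kappa$. By~\eqref{alpha}, the Jacobian matrix of $\alpha$ with respect to $g$ has determinant $\Delta$ and off-diagonal entries $\partial\alpha_i/\partial g_j=\Delta-A_i$. By~\eqref{dy}, $g_i$ depends only on $y_j$, with slope $\mu_i-\mu_j$. The terms containing $\Delta$ cancel in the trace and the determinant of the Jacobian matrix $H'$:
\begin{align*}
\operatorname{tr}H'&=(\mu_1-\mu_2)(A_1-A_2)-\mu_1-\mu_2\leq-2\min(\mu_1,\mu_2),\\
\det H'&=\mu_1\mu_2+(\mu_1-\mu_2)(\mu_1A_2-\mu_2A_1)\geq\min(\mu_1,\mu_2)^2.
\end{align*}
The inequalities come from Lemma~\ref{LemDeriv}. Thus every equilibrium is a sink and, by Bendixson's criterion, $K_0$ contains no periodic orbit. By the Poincar\'e--Bendixson theorem, every orbit in $K_0$ converges to a sink. The basins are open and $K_0$ is connected, so there is exactly one sink $y^*$, and it attracts a neighborhood of $K_0$ uniformly. Any solution of the equations in the statement satisfies $x_{ki}=\rho_k\pi_d(a_{ki})$. It therefore lies in $K_0$ and equals $y^*$.

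\emph{Conclusion.} By Proposition~\ref{PropAv}, the values of $(X_{12},X_{21})$ at the times $T_1+nh\leq T$ follow the Euler scheme of $H$, with an error per step which is an arbitrarily small multiple of $h$. Gronwall's lemma gives the assertion on $X(T)$. Applied to the stationary process, it shows that the invariant distribution concentrates at $x^*$. By Little's formula, the loss probability converges to $1-(x^*_{ii}+x^*_{ij})/\rho_i$, which is~\eqref{beta}.
\end{proof}

\section{Three data centers}\label{SecThree}

\subsection{Two thresholds}
We now take $J=3$ and assume that
\begin{equation}\tag{H}
\rho_1>c_1,\quad\rho_2>c_2,\quad p_{31}=0,\quad p_{32}>0,\quad p_{12}p_{23}+p_{21}p_{13}>0.
\end{equation}
The conditions on the routing hold for the one-way ring $3\to2\to1\to3$, and for three nodes in a line with two-way forwarding. They imply that $p_{12}p_{21}<1$. Except in Proposition~\ref{PropSharp}, the service rates are
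\[
\mu_1=\mu_2=1,\qquad\mu_3=M.
\]
The loads do not depend on $M$, so that $\lambda_3=M\rho_3$.

As long as \#3 does not overflow, the other two data centers form the system of~\cite{FGRT}. Let $b_1^-$, $b_2^-$ and $b_{12}^-=\varphi$ be given by~\eqref{bi} and~\eqref{phi} with $\lambda_i=\rho_i$ and $d_i=c_i$.

The Erlang fixed point of this pair treats the two data centers as independent. It is the solution of $(\rho_i+p_{ji}\rho_jb_j)(1-b_i)=c_i$, $\{i,j\}=\{1,2\}$. With
\[
\psi(b)=1-\frac{c_1}{\rho_1+p_{21}\rho_2b},\qquad\Psi(b)=(\rho_2+p_{12}\rho_1\psi(b))(1-b),
\]
these equations are $b_1=\psi(b_2)$ and $\Psi(b_2)=c_2$. On $[0,1]$ we have $0\leq\psi'<\rho_2/\rho_1$, hence $\Psi'<0$. Since $\Psi(0)>c_2>\Psi(1)$, there is a unique solution $(b_1^+,b_2^+)$. The loads offered to \#3 in these two descriptions are
\begin{equation}\label{cpm}
c^\pm=\rho_3+p_{13}\rho_1b_1^\pm+p_{23}\rho_2b_2^\pm.
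\end{equation}
The inequality $c_3>c^-$ is the condition of~\cite[Proposition~4]{FGRT} for the neighbor of a congested pair to be underloaded.

\begin{lemma}\label{LemWindow}
Under~(H), $c^-<c^+$.
\end{lemma}
\begin{proof}
By~\eqref{flow} and Lemma~\ref{LemHarris}, $c_i\leq(\rho_i+p_{ji}\rho_jb_j^-)(1-b_i^-)$, strictly if $p_{ji}>0$. Hence $b_1^-\leq\psi(b_2^-)$ and $c_2\leq\Psi(b_2^-)$. This gives $b_i^-\leq b_i^+$, strictly if $p_{ji}>0$. The last condition of~(H) concludes the proof.
\end{proof}

\subsection{The random walk with short requests}
Write $p=p_{32}$. For $i=2,3$, let $y_i=c_i-x_{1i}-x_{2i}$ be the room left to class~3 at \#$i$. Class~3 never enters \#1, so we take $x_{31}=0$. When the three data centers are saturated,
\[
d_1=c_1,\qquad d_i=c_i-y_i+My_i\quad(i=2,3).
\]
We denote the corresponding invariant probability by $\pi^M_y$. Let
\[
\mathcal D=\{(y_2,y_3):y_2>0,\ y_3>0,\ y_2+py_3<p\rho_3\}.
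\]
For $(b,v)\in[0,1]^2$, put $\theta=v/(v+p(1-v))$ and
\begin{equation}\label{char}
\begin{gathered}
b_1=\psi(b),\qquad b_2=b,\qquad b_3=v(b+(1-b)\theta),\\
b_{12}=b_1b_2,\qquad b_{13}=b_1b_3,\qquad b_{23}=bv.
\end{gathered}
\end{equation}

\begin{lemma}\label{LemFast}
The relations
\begin{equation}\label{param}
y_2=p\rho_3(1-b)v\theta,\qquad y_3=\rho_3(1-b_3)
\end{equation}
define a diffeomorphism from $(0,1)^2$ onto $\mathcal D$. Let $B$ be a compact subset of $\mathcal D$ on which $y_i\leq c_i$. For large $M$, the saturated vectors $x$ with $y\in B$ form a saturating set. As $M\to\infty$, the probabilities $b_i$ and $b_{ij}$ under $\pi^M_y$ converge to~\eqref{char}, uniformly on $B$.
\end{lemma}
\begin{proof}
We have $\Omega_d=M\Omega'+\Omega''$, where $\Omega''$ has rates independent of $M$ and $\Omega'$ acts on $(m_2,m_3)$ only. Under $\Omega'$, the coordinate $m_i$ increases at rate $y_i$, the coordinate $m_3$ decreases at rate $\rho_3\ind{m_3>0}$, and $m_2$ decreases at rate $p\rho_3\ind{m_3=0<m_2}$. Let $\ell=m_2+pm_3$. When positive, $\ell$ and $m_3$ have the drifts $y_2+py_3-p\rho_3$ and $y_3-\rho_3$, which are negative on $\mathcal D$. Hence $\Omega'$ has a unique invariant probability $\varpi_y$.

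Under $\varpi_y$, the flow relations are $y_3=\rho_3(1-b_3)$ and $y_2=p\rho_3(b_3-b_{23})$. For $n\geq1$, the state $(0,n)$ is entered only from $(0,n\pm1)$, so
\[
(\rho_3+y_2+y_3)\varpi_y(0,n)=y_3\varpi_y(0,n-1)+\rho_3\varpi_y(0,n+1).
\]
The characteristic equation has one root larger than $1$ and one root $1-v\in(0,1)$. Thus $\varpi_y(0,n)=b_{23}(1-v)^n$ and $b_{23}=bv$, with $b=b_2$. After substitution of the flow relations, the characteristic equation becomes
\[
p(1-v)(b_3-bv)=v(v-b_3).
\]
This gives the expression of $b_3$ in~\eqref{char}, and~\eqref{param}. Conversely, for $(b,v)\in(0,1)^2$, the point~\eqref{param} satisfies $p\rho_3-y_2-py_3=p\rho_3bv$. It thus belongs to $\mathcal D$, and the above computation returns the same $(b,v)$. Both maps are smooth.

Under $\Omega_d$, the drift of $m_1$ is at most $c_1-\rho_1<0$ when $m_1>0$. There are therefore constants, independent of $y\in B$ and of large $M$, such that
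\[
\Omega_d(m_1^2)\leq C-\delta m_1,\qquad\Omega_d(\ell^2+m_3^2)\leq M\bigl(C-\delta(\ell+m_3)\bigr).
\]
This gives~(S) with $W^2=m_1^2+\ell^2+m_3^2$. It also bounds the first moments of $\pi_y^M$ uniformly, so that these probabilities are tight.

Consider a limit point as $M\to\infty$ and $y$ converges in $B$. It solves the balance equations of $\Omega'$ on each set $\{m_1=n\}$. Hence $(m_2,m_3)$ has distribution $\varpi_y$ and is independent of $m_1$. The relation
\[
c_1\pi^M_y(m_1=n)=\rho_1\pi^M_y(m_1=n+1)+p_{21}\rho_2\pi^M_y(m_1=n+1,m_2=0)
\]
passes to the limit and shows that $m_1$ is geometric, with mass $\psi(b)$ at $0$.
\end{proof}

By Proposition~\ref{PropAv}(iii), the averaged velocity of $y$ is
\[
H_i^M(y)=c_i-y_i-\rho_1\pi^M_y(a_{1i})-\rho_2\pi^M_y(a_{2i}),\qquad i=2,3.
\]
By Lemma~\ref{LemFast}, it converges uniformly on $B$ to $H_i=c_i-L_i$, where
\begin{equation}\label{L}
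L_2=y_2+\Psi(b),\qquad L_3=y_3+p_{13}\rho_1b_1(1-b_3)+p_{23}\rho_2b(1-v).
\end{equation}

\begin{lemma}\label{LemSink}
If $c_3<c^+$, the equations $L_2=c_2$, $L_3=c_3$ have a unique solution $(b^*,v^*)$ in $(0,1)^2$, and $b^*\geq b_2^+$. The corresponding point $y^*$ satisfies $y_i^*<c_i$, and the eigenvalues of $H'(y^*)$ have negative real parts.
\end{lemma}
\begin{proof}
Define $\beta_k$ by~\eqref{beta} and~\eqref{char}, and let $S=L_2+L_3$. Counting the carried load by data center and by class gives
\[
c_1+S=\sum_k\rho_k(1-\beta_k),\qquad y_2+y_3=\rho_3(1-\beta_3).
\]
All quantities in~\eqref{char} are non-decreasing in $b$ and $v$, and $\beta_3$ has positive partial derivatives on $(0,1)^2$. Hence both partial derivatives of each of $S$, $y_2+y_3$ and $y_3$ are negative. On the other hand, $y_2$ and $L_2$ have a negative derivative in $b$ and a positive one in $v$.

For $v\in[0,1]$, the equation $L_2=c_2$ has a unique solution $b(v)<1$, which is continuous and increasing, with $b(0)=b_2^+$. Along this curve $L_3=S-c_2$ decreases strictly, from $c^+$ at $v=0$ to $0$ at $v=1$. This proves existence and uniqueness, and~\eqref{L} gives $y_i^*<c_i$.

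The signs above show that
\[
\chi=\partial_by_2\,\partial_vy_3-\partial_vy_2\,\partial_by_3>0,\qquad
\det\frac{\partial L}{\partial y}=\frac{\partial_bL_2\,\partial_vS-\partial_vL_2\,\partial_bS}{\chi}>0.
\]
Moreover $\partial b/\partial y_2=\partial_vy_3/\chi$, while $\partial b/\partial y_3=-\partial_vy_2/\chi$ and $\partial v/\partial y_3=\partial_by_2/\chi$ are negative. Therefore $\partial S/\partial y_3>0$ and
\[
\operatorname{tr}\frac{\partial L}{\partial y}=\frac{\partial L_2}{\partial y_2}-\frac{\partial L_2}{\partial y_3}+\frac{\partial S}{\partial y_3}
=1+\Psi'(b)\frac{\partial_v(y_2+y_3)}{\chi}+\frac{\partial S}{\partial y_3}>0.\qedhere
\]
\end{proof}

\subsection{Bistability}
A property of the trajectory is called \emph{metastable} if there is $\gamma>0$ such that, for all large $N$ and from a suitable initial state, it holds on $[0,e^{\gamma N}]$ with probability at least $1-e^{-\gamma N}$. We say that the trajectory \emph{has frequencies $(b_i,b_{ij})$ up to $\eta$} if, on every interval of length at least~$1$, the fraction of time during which \#$i$ is full is within $\eta$ of $b_i$, and the fraction during which \#$i$ and \#$j$ are both full is within $\eta$ of $b_{ij}$. These frequencies determine the loss rates through~\eqref{beta}. We can now state the main result.

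\begin{theorem}\label{ThThree}
Assume that~(H) holds, with $\mu_1=\mu_2=1$ and $\mu_3=M$, and let $\eta>0$.
\begin{enumerate}[(I)]
\item If $c_3>c^-$, then for every $M$ the following regime is metastable. Data center \#3 is never full, its number of busy servers stays within $\eta N$ of $c^-N$, and the pair \#1, \#2 has frequencies $(b_1^-,b_2^-,b_{12}^-)$ up to $\eta$.
\item If $c_3<c^+$, then for every sufficiently large fixed $M$ the following regime is metastable. Each data center has at most $\eta N$ idle servers, and the frequencies are given up to $\eta$ by~\eqref{char} at $(b^*,v^*)$. At this point $b_3$ and $\beta_3$ are positive.
\end{enumerate}
The interval $(c^-,c^+)$ is not empty. For $c_3$ in it and $M$ large enough, both regimes are metastable and the mixing time of $(X(t))$ is at least $e^{\gamma N}$ for some $\gamma>0$ and all large $N$.
\end{theorem}
\begin{proof}
We begin with~(II). By Lemma~\ref{LemSink} and Lyapunov's theorem, there is an inner product for which $\langle y-y^*,H(y)\rangle<0$ on the boundary of every small ball $B$ centered at $y^*$. Choose $B$ so small that Lemma~\ref{LemFast} applies and that the quantities~\eqref{char} vary by less than $\eta/4$ on $B$. Fix $M$ so large that $H^M$ satisfies the same strict inequality on $\partial B$, and that the error in Lemma~\ref{LemFast} is less than $\eta/4$.

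Let $K$ be a saturating neighborhood of the saturated vectors with $y\in B$. Call a state \emph{good} if $X_{31}=0$, $y\in B$ and $W(m)\leq\varepsilon N$. Good states exist for large $N$. When $\varepsilon$ is small they belong to $K$, and $\pi_{d(X)}$ is close to $\pi_y^M$ by Lemma~\ref{LemApprox}. Apply Proposition~\ref{PropAv} with a small enough error, and then Lemma~\ref{LemBall}. For small $h$ and $\varepsilon$ we obtain $\gamma'>0$ such that, from a good state and with probability at least $1-e^{-\gamma'N}$, the state at time $h$ is good, $X$ moves by at most $C_0h$ in the meantime, and the occupation measure of $m$ is within $\eta/4$ of $\pi^M_y$.

By the Markov property, this happens in each of the first $e^{\gamma'N/2}$ steps with probability at least $1-e^{-\gamma'N/2}$. An interval of length at least $1$ consists of complete steps and of a remainder of length at most $2h$. This proves~(II).

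For~(I), start without class~3 requests at \#1 and \#2. Let $B$ be a Euclidean ball centered at $y^-=(p_{13}\rho_1b_1^-,p_{23}\rho_2b_2^-,\rho_3)$, so small that the sum of the coordinates is less than $c_3$ and within $\eta/2$ of $c^-$ on $B$. A state is now good if $y=(X_{13},X_{23},X_{33})\in B$, class~3 is present only at \#3, and $W(m_1,m_2)\leq\varepsilon N$, with the norm of Section~\ref{SecTwo}.

From a good state and for small $h$, data center \#3 does not fill up before time $h$, with overwhelming probability. Until it does, \#1 and \#2 evolve as an isolated pair with $d_i$ close to $c_i<\rho_i$, and Proposition~\ref{PropAv} applies to this pair. For $k=1,2$, class $k$ enters \#3 at rate $Np_{k3}\rho_k\ind{m_k=0}$. By part~(ii) of that proposition, $y$ therefore makes an Euler step, with an arbitrarily small error, for the field $(\mu_k(y_k^--y_k))_k$. Lemma~\ref{LemBall} and the same iteration give~(I).

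The interval is non-empty by Lemma~\ref{LemWindow}. For $\eta<(c_3-c^-)/3$, the occupancy of \#3 takes disjoint sets of values in the two regimes, which gives the bound on the mixing time.
\end{proof}

With the same loads and $M=1$, the occupancies mix in time $O(\log N)$, by Proposition~\ref{PropFast}. Regime~(I) is clearly impossible if $c_3<c^-$. The upper threshold is also sharp, in the following sense. A \emph{congested equilibrium} is a vector $x$ with $\sum_kx_{ki}=c_i$ for all $i$, such that $\pi_{d(x)}$ exists and $x_{ki}=\rho_k\pi_{d(x)}(a_{ki})$ for all $k$ and $i$.

\begin{proposition}\label{PropSharp}
Fix loads, capacities and forwarding probabilities satisfying~(H). A congested equilibrium exists for some choice of $(\mu_1,\mu_2,\mu_3)$ if and only if $c_3<c^+$.
\end{proposition}
\begin{proof}
If $c_3<c^+$, the field $H^M$ of the preceding proof points into $B$, so it has a zero by Brouwer's theorem. By~\eqref{flow}, this zero gives a congested equilibrium.

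Conversely, consider a congested equilibrium and $\mathbf b=(b_1,b_2,b_3)$. Set
\[
\Phi_i(\mathbf b)=\Bigl(\rho_i+\sum_{k\neq i}p_{ki}\rho_kb_k\Bigr)(1-b_i).
\]
Lemma~\ref{LemHarris} gives $c_i\leq\Phi_i(\mathbf b)$. At $\mathbf b^+=(b_1^+,b_2^+,0)$, we have $\Phi(\mathbf b^+)=(c_1,c_2,c^+)$. Let $I$ be the set of indices at which $\mathbf b$ exceeds $\mathbf b^+$. It contains $3$, since $\pi_d$ charges the origin. The sum $\sum_{i\in I}\Phi_i$ is non-decreasing in $b_k$ for $k\notin I$. It is non-increasing in $b_k$ for $k\in I$, because $\sum_ip_{ki}\leq1$, and strictly decreasing in $b_3$ when $b_1,b_2>0$. Hence $\sum_{i\in I}c_i<\sum_{i\in I}\Phi_i(\mathbf b^+)$, that is, $c_3<c^+$.
\end{proof}

\subsection{An Extension to Rings}
Consider the ring of~\cite{FGRT}, where a blocked request is sent to each of the two neighbors with probability $q\in(0,1/2]$. Take $4n$ nodes, repeating the pattern \#0, \#1, \#2, \#3. Each triple \#1, \#2, \#3 has loads, capacities and service rates as in Theorem~\ref{ThThree}, and $c^\pm$ is computed with $p_{12}=p_{21}=p_{23}=p_{32}=q$ and $p_{13}=p_{31}=0$. The separating nodes satisfy $c_0>\rho_0+q(\rho_1+\rho_3)$.

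\begin{corollary}\label{CorRing}
If $c^-<c_3<c^+$ and $M$ is large enough, this ring has at least $2^n$ metastable regimes, obtained by choosing~(I) or~(II) for each triple. For any $q$ and any $\eta>0$, the parameters can be chosen so that \#3 uses less than a fraction $\eta$ of its servers in regime~(I), and is full more than a fraction $1-\eta$ of the time in regime~(II).
\end{corollary}
\begin{proof}
Start the separating nodes empty. The occupancy of each of them is dominated by a sum of $M/M/\infty$ queues with total load $(\rho_0+q\rho_1+q\rho_3)N$. By the Poisson tail bound and a union bound over short time steps, they do not fill up during an exponentially long time, with overwhelming probability. Meanwhile they forward nothing and the triples evolve as isolated systems. Theorem~\ref{ThThree} gives the first assertion.

For the second one, take $\zeta>0$ small and
\[
\rho_2=1,\quad c_2=1-\zeta,\quad\rho_3=\zeta,\quad c_3=\sqrt\zeta,\quad c_1=\rho_1-1.
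\]
Use Lemma~\ref{LemFormula} with the indices exchanged and let $\rho_1\to\infty$. The interval of integration and $u_1=1+q\zeta$ are fixed, while $\sigma\to\infty$ uniformly. Hence $\Theta\to0$ and $\Lambda_1\varphi\to u_1$, so $\alpha_1\to0$ by~\eqref{alpha}. Thus $b_2^-=\zeta+\alpha_1\to\zeta$, and $c^-\leq2\zeta$ for large $\rho_1$. In particular $c^-/c_3\leq2\sqrt\zeta$.

On the other hand $\rho_1\psi\geq\rho_1-c_1=1$, so $1\geq\Psi(b_2^+)\geq(1+q)(1-b_2^+)$. This gives $b_2^+\geq q/2$ and $c^+\geq q^2/2>c_3$. In regime~(II), Relation~\eqref{L} gives $c_3\geq qb^*(1-v^*)$, hence $1-v^*\leq2\sqrt\zeta/q^2$. Since $\theta\geq v$, we have $b_3\geq(v^*)^2$, which tends to $1$ as $\zeta\to0$.
\end{proof}

\section{Numerical results: A ring of three data centers}\label{SecNum}

Consider the one-way ring $p_{32}=p_{21}=p_{13}=1$, with $\rho_1=\rho_2=40$, $c_1=c_2=30$ and $\rho_3=1$. No integral has to be evaluated in this case. For two identical data centers with $p_1=1$ and $p_2=0$, Relation~\eqref{WH} at $w$ and at $-w$ shows that $s_1(w)F_1(z_1(w))F_2(z_1(w))$ is even on the imaginary axis. This function is therefore constant, and its values at $0$ and $+\infty$ give $\varphi=(1-d_1/\lambda_1)^{3/2}$.

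Here the roles of \#1 and \#2 are exchanged, and we find $b_2^-=1/4$, $b_{12}^-=1/8$ and $b_1^-=3/8$, whereas $b_2^+=1/4$ and $b_1^+=2/5$. The thresholds are
\[
c^-=16,\qquad c^+=17.
\]
For $c_3=16.5$, the solution of Lemma~\ref{LemSink} is $b^*\simeq0.2502$, $v^*\simeq0.0926$. The two regimes are as follows, the second line being the limit for large $M$.

\begin{center}
\begin{tabular}{c|ccc|ccc|c}
Regime&$b_1$&$b_2$&$b_3$&$\beta_1$&$\beta_2$&$\beta_3$&Carried load\\\hline
(I)&0.375&0.250&0&0&0.125&0&76\\
(II)&0.400&0.250&0.030&0.012&0.100&0.023&76.5
\end{tabular}
\end{center}

Classes~1 and~3 lose no request in the first regime, and both suffer losses in the second. The congested regime nevertheless carries \emph{more} load. This is true throughout the bistable range, since the carried loads are $c_1+c_2+c^-$ and $c_1+c_2+c_3$. For alternative routing~\cite{GHK}, it is the congested regime which is the inefficient one.

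\section{Conclusion}\label{SecConc}

Attaching holding times to requests leaves a congested pair of data centers with a single equilibrium, but it can make three data centers bistable. In the setting of Theorem~\ref{ThThree}, the exact formula of~\cite{FGRT} gives the capacity which a third data center needs in order to have an uncongested regime. The larger capacity given by the Erlang fixed point is the one which excludes a congested equilibrium for all service rates.

We have not determined which regime carries the invariant distribution, how large $M$ has to be, or whether there are further regimes. The ring of exactly three nodes with two-way forwarding does not satisfy~(H), and it also remains open.

\end{document}
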